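# Power and Rate Control with Silent Idle Users: Wideband Capacity and Power Ladders

Claude

*Autonomous unpublished manuscript*

## Abstract

In the power and rate control game of Meshkati, Poor, Schwartz and Balan, the source rate and average-delay bound of a CDMA user determine a "size", computed as though all users transmitted continuously. The same network is studied here with users that fall silent when their queues are empty. Received powers and rates are constant in time and stay in a fixed compact set, while the bandwidth and the number of users grow in proportion. In this limit, the set of supportable loads is determined exactly under a convexity condition on the packet success function.

For a sharp SIR threshold the set has a closed form. Identical users then gain nothing from silence if they share one received power and rate. A geometric ladder of powers reduces their size from $\Phi$ to $\Phi(1-\rho)/\ln(1/\rho)$, where $\rho$ is the fraction of time a user is busy, and no allocation does better. For continuous success functions that satisfy the convexity condition and follow a superlinear power law at low SIR, unequal powers again gain a logarithmic factor as the delay bound tightens. In a mean-field version of the game, with identical users and a sharp threshold, every Nash equilibrium is shown to be a geometric ladder.

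## 1. Introduction

A wireless user with a tight delay requirement must transmit much faster than its source produces data, and so it is idle most of the time. How much of the network such a user occupies is a basic question for admission control.

Meshkati, Poor, Schwartz and Balan [1], [2] answered this question for a power and rate control game (PRCG) in which CDMA users maximize bits per joule under quality of service (QoS) constraints. Each user has a size $\Phi^*$, and the sizes must sum to less than one. Their model contains both queues and interference, but a user with an empty queue is still counted as an interferer. In this work we ask what the size becomes when that user is silent.

If a user is busy a fraction $\rho$ of the time, the activity-factor rule suggests the size $\rho\Phi^*$. That rule and its effective-bandwidth refinements [3], [4] treat activity as exogenous. With retransmissions, however, interference prolongs activity, which in turn adds interference. The resulting bistability is well known for ALOHA [5]. Stability conditions for coupled queues are given in [6], in terms of stationary laws that are generally not explicit. The many-user stability region of slotted ALOHA is obtained in [7]. Mean-field approximations for CSMA with multipacket reception are studied in [8], and metastability of a rate-adaptive uplink in [9]. These works do not determine capacity over power allocations under an average-delay constraint.

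Unequal powers are known to help random access [10], [11]. Geometric power profiles are classical in successive cancellation [12], and [13] uses linear programming to design profiles that remove unwanted fixed points of an iterative decoder. For a sharp threshold, our inequalities have the same algebraic form as those for cancellation that leaves a fraction of each signal behind [14], and we claim no novelty for their geometric solution. Our receiver cancels nothing. After a burst of traffic, the strongest users empty their queues and become mostly silent, which frees the next strongest, and so on.

Our contribution is to prove that this mechanism determines capacity, with mean-delay guarantees and a matching converse for the interacting queues. For fixed powers and rates in the wideband limit, we obtain the following results.

- Under a convexity condition on the packet success function, we find the exact capacity region (Theorem 5).
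- For a sharp threshold, the region is explicit. With one class of users, the size is the logarithmic mean of $\Phi^*$ and $\rho\Phi^*$. The same formula is achievable for every success function considered (Theorem 6).
- For a class of continuous success functions that includes $(1-e^{-\gamma})^M$, $M>1$, we find the tight-delay asymptotics of capacity with and without equal treatment of users (Theorem 7).

Our equilibrium results (Theorems 3 and 4) concern the game with mean-field payoffs, not the exact finite stochastic game.

Section 2 gives the model. Section 3 proves two limit theorems and defines the game, whose equilibria are studied in Section 4. Section 5 derives the capacity region. Numerical values and conclusions follow in Sections 6 and 7.

## 2. System Model

Consider a DS-CDMA uplink with bandwidth $B$ and noise power $N_0B$. Packets of $M$ bits reach user $k$ as a Poisson process of rate $\lambda_k$, independently across users. Its source rate is $r_k=M\lambda_k$ and its delay bound is $D_k$. The pair $(r_k,D_k)$ belongs to one of $C$ classes. Queues start empty and are served in FIFO order.

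While its queue length $Q_k(t)$ is positive, user $k$ makes back-to-back attempts at a fixed rate $R_k$ and power $p_k$, repeating each packet until it succeeds. An attempt lasts $\tau_k=M/R_k$. With channel gain $h_k$, the received power is $q_k=p_kh_k$ and the received energy per bit is $e_k=q_k/R_k$. We use $(e_k,R_k)$ as the strategy. Since idle users are silent, the interference level is

$$I(t)=N_0+\frac1B\sum_j q_j\mathbf 1\{Q_j(t)>0\}.\tag{1}$$

Given the past, an attempt of user $k$ succeeds with probability $f(e_k/\hat I)$, where $\hat I$ is the average of $I-q_k/B$ over the attempt. When all users are busy, $e_k/\hat I$ is the signal-to-interference-plus-noise ratio (SIR) of [1]. Following Little's law, we define the average delay by

$$\bar W_k=\limsup_{t\to\infty}\frac1{\lambda_kt}\int_0^t\mathbb E Q_k(s)\,ds .$$

The function $f:[0,\infty)\to[0,1]$ is nondecreasing and right-continuous, with $f(0)=0$. We assume that $f(\gamma)/\gamma$ has a positive maximum at $\gamma^*$, and write $f^*=f(\gamma^*)$. The converse results also use the condition

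**(H)** $\gamma/f(\gamma)$, with values in $(0,\infty]$, is a convex function of $\ln\gamma$.

This holds whenever $\ln f$ is concave in $\ln\gamma$. Examples are $(1-e^{-\gamma})^M$ and the *sharp threshold* $f=f^*\mathbf 1\{\gamma\ge\gamma^*\}$.

With a constant success probability $\phi$, a class-$c$ user is an M/G/1 queue. As in [1], its average delay is

$$W_c(\phi,R)=\tau\,\frac{1-\lambda_c\tau/2}{\phi-\lambda_c\tau},\qquad \tau=M/R,\tag{2}$$

with $W_c=\infty$ if $\phi\le\lambda_c\tau$. Hence $W_c(\phi,R)\le D_c$ if and only if $\phi>0$ and $R\ge\Omega_c(\phi)$, where

$$\Omega_c(\phi)=\frac M{D_c}\,\frac{1+\lambda_cD_c+\sqrt{1+\lambda_c^2D_c^2+2(1-\phi)\lambda_cD_c}}{2\phi}.\tag{3}$$

Define

$$b_c=\gamma^*\Omega_c(f^*),\qquad a_c=\gamma^*r_c/f^*,\qquad \rho_c^*=a_c/b_c<1 .$$

The size in [1] is $\Phi_c^*=b_c/(B+b_c)\sim b_c/B$, and $\rho_c^*$ is the busy fraction at the Pareto-dominant equilibrium of [1].

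A sequence of networks is *regular with load* $n\in(0,\infty)^C$ if $B\to\infty$, class $c$ has $(n_c+o(1))B$ users, and all strategies lie in one compact subset of $(0,\infty)^2$. The compact set is arbitrary. A load is *supportable* if some regular sequence with that load has $\bar W_k\le D_k$ for every user. In these units, the admission rule of [1] is $\sum_c n_cb_c<1$.

## 3. The Power and Rate Control Game with Silent Users

At a constant interference level $x$, the mean received power of user $k$ would be

$$m_k(x)=e_k\min\Big\{R_k,\ \frac{r_k}{f(e_k/x)}\Big\}.$$

This is nondecreasing in $x$ and lower semicontinuous in the strategy. Put

$$T(x)=N_0+\frac1B\sum_km_k(x),\qquad \bar x=\sup\{x:T(x)>x\}.$$

Since $T$ is bounded and nondecreasing,

$$T(\bar x)=\bar x,\qquad T(x)\le x\quad\text{for all }x\ge\bar x.\tag{4}$$

There may be fixed points below $\bar x$. We show that delay is nevertheless governed by $\bar x$.

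To bound a mean delay, we must control the duration of high interference as well as its frequency. We use a burstiness functional of the kind found in network calculus [15]. For $E\subset\mathbb Z$ and $\alpha>0$, let

$$Z_E^\alpha(i)=\sup_{\ell\ge0}\big(|E\cap(i-\ell,i]|-\alpha\ell\big),$$

where $\ell$ ranges over the integers. A random set $E$ depending on $B$ is *negligible* if $\sup_i\mathbb EZ_E^\alpha(i)\to0$ for every $\alpha>0$.

**Lemma 1.**

*(a) Subsets, shifts and finite unions of negligible sets are negligible.*

*(b) If $E$ is negligible and $\alpha_0>0$ is fixed, then $H=\{i:Z_E^{\alpha_0}(i)>0\}$ is negligible.*

*(c) Suppose that, along each residue class modulo $\ell$, the indicators $\mathbf 1\{i\in F_\ell\}$ are i.i.d. with mean $\pi_\ell$. If $\sum_{\ell\ge1}\ell\sqrt{\pi_\ell}\to0$, then $\bigcup_\ell F_\ell$ is negligible.*

*Proof.* Subsets and shifts are immediate. For unions, use

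$$Z_{\cup E_j}^{\sum\alpha_j}\le\sum_jZ_{E_j}^{\alpha_j}.\tag{5}$$

For (b), write $Z=Z_E^{\alpha_0}$. The recursion $Z(j)=(Z(j-1)+\mathbf 1_E(j)-\alpha_0)^+$ gives $\alpha_0\mathbf 1_H(j)\le Z(j-1)-Z(j)+\mathbf 1_E(j)$. Summing, we obtain for $\alpha\le\alpha_0$

$$\alpha_0|H\cap(i-\ell,i]|\le Z(i-\ell)+|E\cap(i-\ell,i]|\le Z_E^\alpha(i)+\alpha\ell .$$

Thus $Z_H^{\alpha/\alpha_0}\le Z_E^\alpha/\alpha_0$.

For (c), recall Kingman's bound [16]: a random walk with step mean $-u<0$ and step variance $v$ has expected supremum at most $v/(2u)$. Apply it to each residue class with $\alpha_\ell=2\sqrt{\pi_\ell}$. This gives $\mathbb EZ_{F_\ell}^{\alpha_\ell}(i)\le\ell\sqrt{\pi_\ell}$. Since $\sum\alpha_\ell\to0$, (5) completes the proof. ∎

**Theorem 1.** *Let $x_0,\delta>0$. Suppose that, along a regular sequence, $T(x)\le x-\delta$ for all $x\ge x_0$, and $r_k\le(1-\delta)R_kf(e_k/x_0)$ for all $k$. Then, uniformly in $k$,*

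$$\bar W_k\le W_k\big(f(e_k/x_0),R_k\big)+o(1).$$

*Proof.* Let $\bar\tau$, $\bar\lambda$ and $\bar q$ bound $\tau_k$, $\lambda_k$ and $B^{-1}\sum q_k$. Fix a small $\beta>0$, put $\Delta=\beta^2$, and call $[i\Delta,(i+1)\Delta)$ cell $i$. Let $E(x)$ be the set of $i\ge0$ such that $I>x$ at some time in $[i\Delta-\bar\tau,(i+1)\Delta)$.

We claim that if $x\ge x_0$ and $E(x)$ is negligible, then so is $E(x-\delta/2)$. Since $E(x)$ is empty for $x\ge N_0+\bar q$, finitely many applications show that $E(x_0)$ is negligible. Negligibility depends only on the law of $I$, so each application may use its own construction of the process.

*Step 1: a coupling.* Fix $x$, and put $\phi_k=f(e_k/x)$ and $\rho_k=\lambda_k\tau_k/\phi_k$. Call user $k$ *light* if $\rho_k\le1-3\beta$. Call an attempt *spoiled* if $\hat I>x$.

Give each packet independent uniform variables $U_1,U_2,\dots$. Its $j$th unspoiled attempt succeeds if $U_j\le f(e_k/\hat I)$. Spoiled attempts use separate fresh uniforms. For a light user, the packet's *nominal work* is $\tau_k\min\{j:U_j\le\phi_k\}$, which bounds the time spent on its unspoiled attempts.

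Let $A_k[s,t]$ be the nominal work arriving in $[s,t]$. The $A_k$ are independent compound Poisson processes with mean rates $\rho_k$, and we extend them to negative times. Since $\phi_k\ge\lambda_k\tau_k$ for light users, their jumps have a uniformly bounded exponential moment.

Let $V_k(t)$ be the nominal work of the packets present at time $t$, less their completed unspoiled attempts, less the elapsed time $\zeta_k(t)$ of the current attempt. Then $V_k(t)>0$ whenever $k$ is busy.

A spoiled attempt can end only in a cell of $E(x)$. The attempts of one user that end in one cell have total length at most $\Delta+\bar\tau$. Put $Z=Z_{E(x)}^\alpha$ with $\alpha=\beta\Delta/(\Delta+\bar\tau)$. If $k$ is busy at a time $t$ in cell $i$, and its busy period began at a time $s$ in cell $i-\ell+1$, then $t-s\ge(\ell-2)\Delta$ and

$$0<V_k(t)\le A_k[s,t]-(t-s)+\beta\Delta\ell+(\Delta+\bar\tau)Z(i).\tag{6}$$

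*Step 2: proof of the claim.* For light $k$, let $\ell_k(i)$ be the least $\ell\ge1$ for which cells $i-\ell+1,\dots,i$ bring nominal work exceeding $\big((1-\beta)\ell-2\big)^+\Delta$. Set $\ell_k(i)=\infty$ if there is none. By (6), if $Z(i)=0$ and $k$ is busy somewhere in cell $i$, then $\ell_k(i)<\infty$.

A value $\ell_k(i)\le2/\beta$ requires an arrival in an interval of length $2\beta$. A larger finite value $\ell$ requires work exceeding $(1-2\beta)\ell\Delta$. By the maximal ergodic inequality, the probability that this happens for some $\ell$ is at most $\rho_k/(1-2\beta)\le\rho_k+2\beta$. Together with Chernoff's bound, this gives

$$\Pr\{\ell_k(i)<\infty\}\le\rho_k+2\beta(1+\bar\lambda),\qquad \Pr\{\ell_k(i)=\ell\}=O(e^{-\kappa\ell}),$$

where $\kappa>0$ and the implied constant do not depend on $k$ or $B$.

The variable $X_\ell(i)=B^{-1}\sum_{k\text{ light}}q_k\mathbf 1\{\ell_k(i)=\ell\}$ depends only on the arrivals and nominal work in the last $\ell$ cells. Its variance is $O(e^{-\kappa\ell}/B)$. The sets $F_\ell=\{i:X_\ell(i)>\mathbb EX_\ell(i)+\beta/\ell^2\}$ therefore satisfy Lemma 1(c), with $\pi_\ell=O(\ell^4e^{-\kappa\ell}/B)$.

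It follows that $E'=\{Z>0\}\cup\bigcup_\ell F_\ell$ is negligible. Recall that $m_k(x)=q_k\min\{1,\rho_k\}$, and count every user that is not light as busy. Throughout each cell outside $E'$ we get

$$I\le T(x)+\beta\bar q(3+2\bar\lambda)+2\beta\le x-\delta/2,$$

provided $\beta$ is small, independently of $x$. So $E(x-\delta/2)$ lies in a fixed finite union of shifts of $E'$. This proves the claim.

*Step 3: mean delay.* Take $x=x_0$ and $3\beta\le\delta$, so that every user is light. By (6),

$$V_k(t)\le\sup_{s\le t}\big(A_k[s,t]-(1-\beta)(t-s)\big)+2\beta\Delta+(\Delta+\bar\tau)Z(i).$$

By the Pollaczek–Khinchine formula, the supremum has mean

$$v_k=\frac{\lambda_k\tau_k^2(2-\phi_k)}{2\phi_k^2(1-\beta-\rho_k)}.$$

Every $U_j$ already used by a packet still present exceeded $\phi_k$. Given the past, its remaining nominal number of attempts is thus geometric with mean $1/\phi_k$. Consequently,

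$$\mathbb EV_k(t)=(\tau_k/\phi_k)\,\mathbb EQ_k(t)-\mathbb E\zeta_k(t).$$

The expected busy time in $[0,t]$ is at most $(\rho_k+\beta)t+O(1)$, by the same count of nominal and spoiled work. Also, $\int_0^t\zeta_k$ is at most $\tau_k/2$ times the busy time. Hence

$$\bar W_k\le\frac1{\rho_k}\Big(v_k+2\beta\Delta+\frac{\tau_k}2(\rho_k+\beta)\Big)+o(1).$$

As $\beta\to0$, the main term tends to (2). The convergence is uniform because $\rho_k$ is bounded away from 0 and 1. ∎

For the converse, call $\omega=(c,e,R)$ the *type* of a user. Along a subsequence of any regular sequence, $B^{-1}\sum_k\delta_{\omega_k}$ converges weakly to a measure $\mu$. Let $T_\mu(x)=N_0+\int m_\omega(x)\,d\mu$ and $\bar x_\mu=\sup\{x:T_\mu(x)>x\}$. These also satisfy (4).

**Theorem 2.** *Assume (H). If every user in the sequence meets its delay bound, then $W_c(f(e/\bar x_\mu),R)\le D_c$ for every $(c,e,R)$ in the support of $\mu$.*

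*Proof.* Take any $y_0$ with $T_\mu(y_0)>y_0$. It suffices to prove the inequality with $y_0$ in place of $\bar x_\mu$. We may then let $y_0\uparrow\bar x_\mu$ and use right-continuity of $f$.

*Step 1: keeping overloaded users busy removes the lower fixed points.* Choose $\delta>0$ with $T_\mu(y_0)>(1+\delta)y_0$, and let

$$y=\inf\{x\ge y_0:T_\mu(x)\le(1+\delta)x\}.$$

Boundedness and monotonicity give $y_0<y<\infty$ and $T_\mu(y)\le(1+\delta)y$. For $\kappa\ge0$, define

$$S_\kappa=\{\omega:Rf(e/y)<(1-\kappa)r_c\},\qquad T^\kappa(x)=N_0+\int_{S_\kappa}eR\,d\mu+\int_{S_\kappa^c}m_\omega(x)\,d\mu .$$

For $\omega\notin S_0$ and $x\le y$ we have $m_\omega(x)=r_ce/f(e/x)$. By (H), $T^0(x)/x$ is therefore convex in $\ln x$ on $(0,y]$. It exceeds $1+\delta$ on $[y_0,y)$, since $T^0\ge T_\mu$. It is at most $1+\delta$ at $y$, where $T^0=T_\mu$. Convexity now gives

$$T^0(x)>(1+\delta)x\quad\text{for all }x<y.$$

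Choose levels $0<x_1<\dots<x_J$ with $x_1<N_0$, $x_{J-1}<y<x_J$ and $x_{j+1}<(1+\delta)x_j$. By monotone convergence, we can fix $\kappa>0$ such that $T^\kappa(x_j)>x_{j+1}$ for all $j<J$.

Let $\mathcal S$ be the set of users with types in $S_\kappa$. Since $S_\kappa$ is open, the integrand defining $T^\kappa$ is lower semicontinuous. Thus

$$\liminf_{B\to\infty}\Big[N_0+\frac1B\sum_{k\in\mathcal S}q_k+\frac1B\sum_{k\notin\mathcal S}m_k(x_j)\Big]>x_{j+1},\qquad j<J.\tag{7}$$

*Step 2: interference climbs through these levels.* Put $I^-=I-\max_kq_k/B$, and measure time from an arbitrary instant. We claim that there are constants $t_1\le\dots\le t_J$ such that, for each fixed $L$ and uniformly over the past,

$$\Pr\big\{\text{all of }\mathcal S\text{ is busy throughout }[0,L],\ \ \inf_{[t_j,L]}I^-<x_j\big\}\to0.\tag{8}$$

For $j=1$, take $t_1=0$. For the induction, give each packet one uniform variable per attempt. Let $Q_k^j$ be the queue that receives only the packets arriving after $t_j$, and serves them using the same uniforms and the constant success probability $f(e_k/x_j)$. These queues are independent of each other and of the past. While $I^-\ge x_j$, no packet leaves the real queue before it leaves this one, so $Q_k\ge Q_k^j$.

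By Takács's formula [17], an M/G/1 queue started empty is idle after time $u$ with probability $\mathbb E(1-A(u)/u)^+$, where $A(u)$ is the work that has arrived. Hence, uniformly in $k$,

$$\Pr\{Q_k^j(t_j+u)>0\}\ge m_k(x_j)/q_k-O(u^{-1/2}).$$

For load factors at most one, this follows from $\operatorname{Var}A(u)=O(u)$. For larger load factors, it follows by monotonicity in the success probability.

Consider (1) with the users of $\mathcal S$ always busy and every other $Q_k$ replaced by $Q_k^j$. By (7), its mean exceeds $x_{j+1}$ by a fixed margin after a suitable constant time $t_{j+1}$. By Chebyshev's inequality, it is close to its mean on any fixed finite grid of times, with probability tending to one. Between grid points it is at least its value at the next grid point, minus $\max_kq_k/B$ times the number of intervening arrivals. A sufficiently fine grid proves (8) for $j+1$.

*Step 3: $\mathcal S$ is empty for large $B$.* Suppose otherwise. Divide time into blocks of length $L$, and let $Q_0=2+L/\min_k\tau_k$. If every user in $\mathcal S$ starts a block with more than $Q_0$ packets, then all of them remain busy throughout it. By (8), the conditional expected number of departures of $k\in\mathcal S$ in that block is at most

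$$\frac{t_J}{\tau_k}+2+\frac L{\tau_k}f(e_k/y)+o(1)\le(1-\kappa/2)\lambda_kL,$$

if first $L$ and then $B$ are taken large. Fix such $L$ and $B$.

In such blocks, the increment of $Q_k$ has conditional mean at least $\kappa\lambda_kL/2$. It is bounded below and has bounded conditional second moment. Since $e^{-u}\le1-u+u^2$ for $u\ge-1$, there are $\theta,v>0$ for which

$$\sum_{k\in\mathcal S}\exp\big(-\theta(Q_k(iL)-Q_0-vi)\big),\qquad i=1,2,\dots,$$

is a supermartingale until it first reaches 1. With positive probability it is below $1/2$ at $i=1$, because arrivals are unbounded and departures are bounded. It then stays below 1 forever with conditional probability at least $1/2$. On that event the queues in $\mathcal S$ grow linearly. Hence $\bar W_k=\infty$ for these users, a contradiction.

*Step 4: delay.* Now (8) holds without the condition on $\mathcal S$. For fixed $L$, uniformly in $t\ge t_J+L$, we have $I^-\ge x_J$ on $[t-L,t]$ with probability $1-o(1)$.

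Choose users $k$ whose types converge to $(c,e,R)$, and fix $R'>R$. Eventually $R_k\le R'$ and $f(e_k/x_J)\le f(e/y_0)$. On the event above, $Q_k(t)$ dominates an M/G/1 queue with parameters $(f(e/y_0),R')$ started empty at $t-L$. That queue is bounded by a Poisson variable, so the exceptional event changes its mean by $o(1)$.

Letting $B\to\infty$, its mean length after time $L$ is at most $\lambda_cD_c$. Now let $L\to\infty$, using Fatou's lemma, and then let $R'\downarrow R$. ∎

These theorems motivate the *mean-field PRCG*. There are $K$ users, and each chooses $(e_k,R_k)$ from a subset of $(0,\infty)^2$. User $k$ is *satisfied* if $W_k(f(e_k/\bar x),R_k)\le D_k$. Its utility in bits per joule is then

$$u_k=\frac{R_kf(e_k/\bar x)}{p_k}=\frac{h_kr_k}{m_k(\bar x)}.\tag{9}$$

Here $\bar x$ includes the user's own contribution, which is of order $1/B$.

## 4. Nash Equilibrium for the Mean-Field PRCG

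A profile is *feasible* if every user is satisfied. A deviation is *profitable* if it leaves the deviating user satisfied and raises its utility. A Nash equilibrium is a feasible profile with no profitable deviation. The definition allows a deviating user to violate the QoS of others, but this never pays.

**Theorem 3.** *A profitable deviation from a feasible profile strictly lowers $\bar x$, preserves feasibility, and lowers no user's utility. If the strategy sets are compact, a Nash equilibrium exists whenever a feasible profile does.*

*Proof.* Use primes for quantities after a profitable deviation by user $k$. By (9), $m_k'(\bar x')<m_k(\bar x)$. If $\bar x'\ge\bar x$, then $m_k'(\bar x')<m_k(\bar x')$, and (4) gives the contradiction

$$\bar x'=T'(\bar x')<T(\bar x')\le\bar x'.$$

Hence $\bar x'<\bar x$, and the SIR of every other user rises.

For each $x$, the set of profiles with $T(x)>x$ is open, so $\bar x$ is lower semicontinuous. Since $f$ is nondecreasing and upper semicontinuous, the feasible set is closed. If it is also nonempty and compact, it contains a minimizer of $\bar x$, which is an equilibrium. ∎

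Thus $-\bar x$ is a generalized ordinal potential, in the sense of [18], on the feasible profiles. The next theorem shows that identical users need not behave identically at equilibrium.

**Theorem 4.** *Let $f$ be a sharp threshold, let all $K$ users belong to one class with $b<B$, and let strategies range over $(0,\infty)^2$. Put $\eta=(b-a)/B$. An equilibrium exists if and only if $(1-\eta)^K>\rho^*$. It is unique up to relabeling, and is given by*

$$R_k=\Omega(f^*),\qquad e_k=\frac{\gamma^*\bar x}{(1-\eta)^k},\qquad \bar x=\frac{N_0(1-\rho^*)}{1-\rho^*(1-\eta)^{-K}}.$$

*Proof.* Put $y_k=e_k/\gamma^*$ and $\eta_k=(R_k\gamma^*-a)/B$. User $k$ is satisfied exactly when $\eta_k\ge\eta$ and $y_k\ge\bar x$. Its utility is then proportional to $1/y_k$. When all $\eta_k\ge\eta$,

$$T(x)=X+\sum_{k:\,y_k<x}\eta_ky_k,\qquad X=N_0+\frac aB\sum_ky_k .$$

Such a profile is feasible if and only if, for some labeling,

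$$X+\sum_{j\le k}\eta_jy_j\le y_k\quad\text{for all }k.\tag{10}$$

For necessity, sort the $y_k$ increasingly and let $x\downarrow y_k$ in (4). For sufficiency, given $x>\min y_k$, apply (10) to the largest label with $y_k<x$. In a feasible profile, $\bar x=X$.

If the $k$th inequality is strict, or if $\eta_k>\eta$, user $k$ can take $\eta_k=\eta$ and lower $y_k$ slightly while preserving (10). So at equilibrium all $\eta_k=\eta$ and all the inequalities are tight. Solving them gives the stated profile and condition.

Conversely, (10) implies $y_k\ge X(1-\eta)^{-k}$ by induction. Substituting into the definition of $X$ gives

$$X\big(1-\rho^*(1-\eta)^{-K}\big)\ge N_0(1-\rho^*).$$

The stated profile therefore minimizes $\bar x$ among feasible profiles. It is an equilibrium by the first part of Theorem 3. ∎

## 5. Admission Control

We now return to the stochastic network. Suppose a class-$c$ user normally operates at SIR $\gamma$, with $f(\gamma)>0$, and uses the least rate that meets its delay bound. When interference rises by a factor $z\ge1$, its mean received power divided by the interference level is

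$$s_c(\gamma,z)=\frac\gamma z\min\Big\{\Omega_c(f(\gamma)),\ \frac{r_c}{f(\gamma/z)}\Big\}.$$

This function of $z$ takes the place of the size in [1].

**Theorem 5.** *A load $n$ is supportable if there are measures $\nu_c$ of mass $n_c$, compactly supported in $\{f>0\}$, such that*

$$\sup_{z\ge1}\ \sum_c\int s_c(\gamma,z)\,d\nu_c(\gamma)<1.\tag{11}$$

*Under (H), this condition is also necessary. If all users of a class must share one strategy, both statements hold with each $\nu_c$ a point mass.*

*Proof.* Assume (11). Round the SIRs up to a finite set, by factors of at most $1+\epsilon$. This multiplies each $s_c$ by at most $1+\epsilon$. For each atom $\gamma$, give $\lfloor B\nu_c(\{\gamma\})\rfloor$ users the strategy

$$e=\gamma x_0,\qquad R=(1+\epsilon)\Omega_c(f(\gamma)).$$

For small $\epsilon$ there is a $\theta<1$, independent of $x_0$, such that $T(x)\le N_0+\theta x$ for all $x\ge x_0$. Take $x_0=2N_0/(1-\theta)$. Theorem 1 applies, and each of the finitely many strategies has $W_c(f(\gamma),R)<D_c$. So all delay bounds hold for large $B$.

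Conversely, let $\nu_c$ be the image of the class-$c$ part of $\mu$ under $\gamma=e/\bar x_\mu$. Theorem 2 gives $f(\gamma)>0$ and $R\ge\Omega_c(f(\gamma))$ on the support of $\mu$. By (4),

$$\sum_c\int s_c(\gamma,z)\,d\nu_c\le\frac{T_\mu(z\bar x_\mu)-N_0}{z\bar x_\mu}\le1-\frac{N_0}{z\bar x_\mu}.$$

The left side is also $O(1/z)$, so its supremum is below 1. Both constructions preserve the restriction to one strategy per class. ∎

For a sharp threshold, the optimization over $\nu_c$ can be solved. Number the classes so that $\rho_1^*\ge\dots\ge\rho_C^*$, and put

$$w_c=\frac{a_c}{b_c-a_c},\qquad Y_c=\sum_{j\le c}n_j(b_j-a_j),\qquad Y_0=0.$$

**Theorem 6.** *For every $f$ as in Section 2, the load $n$ is supportable if*

$$\sum_{c=1}^Cw_c\big(e^{Y_c}-e^{Y_{c-1}}\big)<1.\tag{12}$$

*For a sharp threshold, (12) is also necessary. With one class it reads*

$$n\,\frac{b-a}{\ln b-\ln a}<1.\tag{13}$$

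*For a sharp threshold and one class sharing one strategy, $n$ is supportable if and only if $nb<1$.*

*Proof.* For $\xi\ge1$, monotonicity of $f$ and $\Omega_c$ gives

$$z\,s_c(\xi\gamma^*,z)\le\xi\big(a_c+(b_c-a_c)\mathbf 1\{\xi<z\}\big),\tag{14}$$

with equality for a sharp threshold.

Arrange the users along $[0,Y_C]$, giving each unit of class-$c$ load a length $b_c-a_c$. Let $\xi(v)$ and $w(v)$ be the values of $\xi$ and $w_c$ at position $v$. Integrated over all users, the right side of (14) becomes

$$G_0+\int_{\{v:\,\xi(v)<z\}}\xi(v)\,dv,\qquad G_0=\int_0^{Y_C}w(v)\xi(v)\,dv.\tag{15}$$

Assume (12). Place class $c$ on $[Y_{c-1},Y_c]$ and take $\xi(v)=e^{\kappa v}$. For $\kappa>1$ close to 1, (12) gives $G_0\le1/\kappa$. Then (15) is at most $1/\kappa+(z-1)/\kappa=z/\kappa$, which proves (11).

For necessity, start from (11) and round to finitely many atoms as before. Arrange the atoms in increasing order of $\xi$. For some $\theta<1$, (15) is at most $\theta z$ for all $z\ge1$. Letting $z\downarrow\xi(v)$ gives

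$$G(v):=G_0+\int_0^v\xi\le\theta\xi(v).$$

Thus $G'\ge G$ almost everywhere, and so $\theta\xi(v)\ge G_0e^v$. Multiplying by $w(v)$ and integrating yields $\int w(v)e^v\,dv\le\theta$. By the rearrangement inequality, this integral is smallest when $w$ is nonincreasing. Its value is then the left side of (12).

Finally, for a single strategy, equality in (14) gives $\sup_zs(\xi\gamma^*,z)=\max\{\xi a,b\}$. Its minimum over $\xi\ge1$ is $b$. ∎

For a sharp threshold, the size of a user is therefore the logarithmic mean of its peak size $b/B$ and its average size $a/B$. With several classes, the optimal ladder gives the most intermittent class the largest SIR margins. The equilibrium condition of Theorem 4 tends to (13) as $B\to\infty$, so the selfish ladder reaches the same capacity.

The logarithmic advantage of unequal powers does not depend on a discontinuity in $f$.

**Theorem 7.** *Let $f$ be continuous and strictly increasing, satisfy (H), and have $f(\infty)=1$. Suppose $f(\gamma)\sim c_0\gamma^d$ as $\gamma\to0$, with $c_0>0$ and $d>1$. Consider one class with fixed $r$, and let $\varepsilon=\lambda D\to0$. Put $\chi=1-1/d$ and $P=rc_0^{-1/d}\varepsilon^{-\chi}$. The supremum of supportable loads is asymptotic to*

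$$\frac1P\quad\text{with a common strategy},\qquad\frac{\chi^2\ln(1/\varepsilon)}P\quad\text{without that restriction}.$$

*Proof.* By (3), $\Omega(\phi)\sim r/(\varepsilon\phi)$ uniformly in $\phi\in(0,1]$. For each $\gamma$, define $\underline\gamma<\gamma$ by $f(\underline\gamma)=r/\Omega(f(\gamma))$, and let $z_\gamma=\gamma/\underline\gamma$. Uniformly in $\gamma$, we have $\underline\gamma\sim(\varepsilon f(\gamma)/c_0)^{1/d}\to0$. Therefore

$$s(\gamma,vz_\gamma)\sim Pf(\gamma)^{-\chi}\min\{v^{-1},v^{d-1}\},\tag{16}$$

uniformly in $\gamma$ and in $v$ on compact subsets of $(0,\infty)$.

*Upper bounds.* Taking $v=1$ proves the bound for a common strategy.

For a general $\nu$ satisfying (11), the inequality $s(\gamma,1)\ge r\gamma$ shows that SIRs above $\varepsilon^{-\chi}$ carry mass $O(1/P)$. Also $z_\gamma\asymp\varepsilon^{-1/d}\max\{1,\gamma\}$. For the remaining SIRs, $z_\gamma$ thus lies in $[c_1\varepsilon^{-1/d},c_2/\varepsilon]$, with constants $c_1,c_2>0$.

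Enlarge this interval by a fixed factor $L$ at each end, and integrate the sum in (11) over it against $dz/z$. The result is at most $\chi\ln(1/\varepsilon)+O(1)$. By (16), each unit of remaining mass contributes at least

$$(1-o(1))\,P\int_{1/L}^L\min\{v^{-1},v^{d-1}\}\,\frac{dv}v .$$

The integral tends to $1+1/(d-1)=1/\chi$ as $L\to\infty$, which gives the second bound.

*Lower bounds.* Put $\gamma_1=\ln(1/\varepsilon)$, $\gamma_2=\varepsilon^{-\chi}/\gamma_1$ and $R_1=\Omega(f(\gamma_1))$. Then $R_1\underline\gamma_1\sim P$. For $\gamma\ge\gamma_1$,

$$s(\gamma,z)\le\psi(\gamma/z),\qquad\psi(u)=u\min\{R_1,r/f(u)\}.$$

By (H), $\sup_{u\le\gamma_1}\psi(u)=\max\{R_1\underline\gamma_1,\ r\gamma_1/f(\gamma_1)\}\sim P$. So a point mass at $\gamma_1$ attains the first bound.

Moreover, for all $z\ge1$,

$$\int_{\gamma_1}^{\gamma_2}s(\gamma,z)\frac{d\gamma}\gamma\le R_1\underline\gamma_1+r\int_{\underline\gamma_1}^{\gamma_2}\frac{du}{f(u)}=(1+o(1))\frac P\chi+O(\gamma_2),$$

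and $\gamma_2=o(P)$. Hence (11) holds for a measure $(1-o(1))(\chi/P)\,d\gamma/\gamma$ on $[\gamma_1,\gamma_2]$. Since $\ln(\gamma_2/\gamma_1)\sim\chi\ln(1/\varepsilon)$, its mass attains the second bound. ∎

## 6. Numerical Results

Take $M=100$ and $f(\gamma)=(1-e^{-\gamma})^{100}$, so that $\gamma^*\approx6.47$ and $f^*\approx0.857$. Table 1 compares (13) with the wideband capacity $1/b$ of [1]. The last column is the gain that the activity-factor rule would predict.

**Table 1. Wideband capacity relative to the admission rule of [1].**

| $\lambda D$ | $\rho^*$ | Gain from (13): $\ln(1/\rho^*)/(1-\rho^*)$ | $1/\rho^*$ |
|---|---|---|---|
| 25 (class B of [1]) | 0.977 | 1.01 | 1.02 |
| 2 | 0.746 | 1.15 | 1.34 |
| 0.5 (class A of [1]) | 0.373 | 1.57 | 2.68 |
| 0.1 | 0.0944 | 2.61 | 10.6 |
| 0.01 | 0.00994 | 4.66 | 101 |

For this smooth $f$, the third column is a guaranteed gain. For the sharp threshold with the same $\gamma^*$ and $f^*$, it is the exact gain, and a common strategy gains nothing. In that case the activity-factor rule overestimates capacity by a factor of more than 20 in the last row. All entries are limits as $B\to\infty$, and we give no error bound at a particular bandwidth.

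## 7. Conclusions

Under condition (H), we have determined the wideband capacity region of the network of [1] when idle users are silent and powers and rates are fixed. Admission requires a size constraint at every interference level above the operating point, because the network must be able to recover from each of them. For one class and a sharp threshold, the effective size is the logarithmic mean of the peak and average sizes. The entire gain then comes from giving identical users different powers, which is also what they choose in the mean-field game. Equilibria of the exact finite stochastic game, and the converse without (H), remain open.
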